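# EXACT SMOOTHNESS OF MARQUEES AND IMPLICIT FUNCTIONS FOR QUADRATIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Pshenichny's theorems on marquees (tents) assume either finitely many equations or a splitting of the space. We show what can happen to smoothness when only surjectivity is kept. For every real $s\ge1$ we construct a quadratic equation between separable reflexive Banach spaces, with surjective derivative on a ball, whose solution set is a $C^s$ submanifold in that ball but contains no infinite-dimensional $C^t$ submanifold for any $t>s$. The same construction gives a $C^\infty$ solution set with no infinite-dimensional analytic piece, and a solution set with no infinite-dimensional marquee at all. In all these examples, every finite-dimensional subspace of the tangent space at a solution in the ball is an analytic marquee.

---

Let $X$ and $Y$ be real Banach spaces and let $f:X\to Y$ be a continuous polynomial of degree at most two. We study the set

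$$M=\{x: f(x)=0\}$$

near a point $x\in M$ at which $f'(x)$ is onto. By Lyusternik's theorem [3], the tangent space to $M$ at $x$ is $\ker f'(x)$. Our question is how smoothly this space, or a large part of it, can be bent into $M$.

Pshenichny [1], following Boltyanski [2], calls a cone a marquee when such a bending of class $C^1$ exists near each of its directions. He constructs marquees for sets cut out by finitely many equations [1, Theorem 4]. He also constructs them for the intersection of two sets, provided the spans of their marquees contain a pair of topologically complementary subspaces [1, Theorem 5]. His implicit function theorem for multi-valued mappings assumes a bounded linear selector [1, Theorem 6]. All three proofs reduce to the classical implicit function theorem, so the maps they produce are analytic when the data are. He remarks, without an example, that in the intersection theorem it is not enough for the two spans to add up to the whole space.

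Without a splitting, An and Neeb [4, Theorem 3.6] give a regular level set a $C^k$ manifold structure, assuming that $C^k$ parametrizations exist. Lifting of polynomials and holomorphic maps through quotient maps is studied by Castillo, García and Suárez [5]. For sections of a linear quotient map, intermediate regularity occurs only below order one. Kalton [6] obtains uniformly continuous sections on balls, in the absence of Lipschitz ones, from spaces of Hölder functions. But a section that is differentiable at one point yields a linear section, and by Godefroy and Kalton [7] so does a Lipschitz section over a separable space.

For quadratic equations we show that every order of smoothness occurs. To each sequence $c=(c_n)$ in $[0,1]$ we attach a quadratic equation $f_c(x)=0$. The spaces, the derivative $f_c'(0)$, and a ball $U$ on which $f_c'$ is onto do not depend on $c$. For an integer $k\ge1$ and a concave modulus of continuity $\omega$, consider the condition

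$$c_n=O\big(n^{-k/2}\,\omega(n^{-1/2})\big).\tag{1}$$

If (1) holds, the whole tangent space is a marquee of class $C^{k,\omega}$ at every solution in $U$. If (1) fails, no solution has an infinite-dimensional marquee of this class. This is Theorem 2, our main result. The same condition governs the selections of a multi-valued mapping (Theorem 1) and the marquees of an intersection (Theorem 4). We know of no earlier example of a regular analytic equation whose solution set is a manifold of finite smoothness only.

We fix some notation. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and nowhere else. Then $\omega(t)/t$ is nonincreasing. Derivatives are Fréchet derivatives and carry their multilinear norms. For $k\ge1$, a map $g$ is of class $C^{k,\omega}$ if it is $C^k$ and every point has a neighborhood on which

$$\|D^kg(x)-D^kg(x')\|\le C\,\omega(\|x-x'\|).$$

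For non-integer $s>1$, the class $C^s$ is $C^{k,\omega}$ with $k=\lfloor s\rfloor$ and $\omega(t)=t^{s-k}$. The Euclidean norms of $R^n$ and $(R^n)^{\otimes d}$ are written $|\cdot|$.

Two elementary facts will be used freely. First, by the chain rule, $C^{k,\omega}$ is preserved by products, composition and local inversion. The resulting bounds depend on the bounds for the data, including the inverse derivative, and not on the dimensions. Second, by Taylor's formula, a family of maps on a ball with common $C^{k,\omega}$ bounds defines a $C^{k,\omega}$ map into the $\ell_\infty$-sum of the target spaces.

## 1. IMPLICIT FUNCTIONS FOR QUADRATIC EQUATIONS

The building block is the problem of lifting $y\mapsto y^{\otimes d}$ to an $\ell_1$-space. Let $\Omega_n$ be the set of $n\times n$ matrices $\xi$ with entries $\pm1$, and let $\mu(\xi)\in R^n$ be the vector of row means,

$$\mu(\xi)_i=\frac1n\sum_{l=1}^n\xi_{il}.$$

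For $d\ge1$ let $Z_{n,d}$ be the space of real functions on $\Omega_n^d$ with the norm

$$\|z\|=\sum|z(\xi^1,\dots,\xi^d)|\prod_{j=1}^d\big(1+|\mu(\xi^j)|\big).$$

It is isometric to a finite-dimensional $\ell_1$. Define $Q:Z_{n,d}\to(R^n)^{\otimes d}$ by

$$Qz=\sum z(\xi^1,\dots,\xi^d)\,\mu(\xi^1)\otimes\dots\otimes\mu(\xi^d).$$

For $d=0$ both spaces are $R$ and $Q$ is the identity. Clearly

$$|Qz|\le\|z\|,\qquad \|z\otimes z'\|=\|z\|\,\|z'\|,\qquad Q(z\otimes z')=Qz\otimes Qz'.$$

Our lifting uses the probabilistic device behind Bernstein polynomials. Define polynomial maps $\tau_n:R^n\to Z_{n,1}$ and $g_{n,d}:R^n\to Z_{n,d}$ by

$$\tau_n(y)(\xi)=\prod_{i,l}\frac{1+y_i\xi_{il}}2,\qquad g_{n,d}(y)=6^{-d}\,\tau_n(y)^{\otimes d}.$$

**LEMMA 1** *We have $Qg_{n,d}(y)=6^{-d}y^{\otimes d}$ for all $y$, and $\|\tau_n(y)\|\le3$ for $|y|\le1$. For $|y|\le1/2$ and $j\ge1$,*

$$\|g_{n,d}(y)\|\le2^{-d},\qquad \|D^jg_{n,d}(y)\|\le(4j)^j\,n^{j/2}.$$

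**PROOF** For $|y|\le1$, $\tau_n(y)$ is the law of independent signs with $E\xi_{il}=y_i$. Hence $Q\tau_n(y)=E\mu=y$, and this polynomial identity extends to all $y$. Also

$$E|\mu|^2=|y|^2+\frac1n\sum_i(1-y_i^2)\le2.$$

Therefore $E(1+|\mu|)^2\le9$, and $\|\tau_n(y)\|\le3$. It remains to estimate the derivatives.

Let $|y|\le1/2$ and $|v|=1$. Then

$$\tau_n(y+tv)(\xi)=\tau_n(y)(\xi)\prod_{i,l}(1+t\eta_{il}),\qquad \eta_{il}=\frac{v_i\xi_{il}}{1+y_i\xi_{il}}.$$

Under $\tau_n(y)$ the $\eta_{il}$ are independent, with mean zero and variances $v_i^2/(1-y_i^2)$. The sum of the variances is at most $4n$. Products over distinct sets of indices are orthogonal, so the $j$-th elementary symmetric function of the $\eta_{il}$ has second moment at most $(4n)^j$. By the Cauchy–Schwarz inequality, the coefficient of $t^j$ in $\tau_n(y+tv)$ has norm at most $3(2\sqrt n)^j$.

The coefficient of $t^j$ in $\tau_n(y+tv)^{\otimes d}$ thus has norm at most

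$$3^d\binom{d+j-1}{j}(2\sqrt n)^j\le6^d(4\sqrt n)^j.$$

Multiplication by $6^{-d}j!$ and by the polarization constant $j^j/j!$ gives the stated bound. ∎

**LEMMA 2** *If (1) holds, the maps $c_ng_{n,d}$ have $C^{k,\omega}$ bounds on $\{|y|\le1/2\}$ that are independent of $n$ and $d$.*

**PROOF** The derivatives of order at most $k$ are uniformly bounded by Lemma 1. Put $\delta=n^{-1/2}$ and $t=|y-y'|$. The estimates for $j=k$ and $j=k+1$ give

$$c_n\|D^kg_{n,d}(y)-D^kg_{n,d}(y')\|\le C\,\omega(\delta)\min(1,t/\delta)\le C\,\omega(t).\qquad∎$$

The next two lemmas show that no other lifting has a better order of growth in $n$. The first is a multilinear form of the usual trace argument for the projection constant of Euclidean space (compare [8]).

**LEMMA 3** *Let $\gamma\ge0$, and let $T:(R^n)^d\to Z_{n,d}$ be a $d$-linear map such that*

$$QT(v_1,\dots,v_d)=\gamma\sum_\pi v_{\pi(1)}\otimes\dots\otimes v_{\pi(d)},\tag{2}$$

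*where $\pi$ runs over all permutations. Then $\|T\|\ge\gamma\,(n/3)^{d/2}$.*

**PROOF** Write $T=\sum_sT_su_s$, where $(u_s)$ is the normalized $\ell_1$-basis of $Z_{n,d}$ and the $T_s$ are scalar forms. Let $|T_s|$ be the Euclidean norm of the coefficient array of $T_s$. By (2) and $|Qu_s|\le1$,

$$\gamma n^d\le\sum_{i_1,\dots,i_d}\langle QT(e_{i_1},\dots,e_{i_d}),\,e_{i_1}\otimes\dots\otimes e_{i_d}\rangle\le\sum_s|T_s|.$$

Khintchine's inequality for vectors $h_i$ in a Hilbert space and independent uniform signs $\varepsilon_i$ states that

$$E\Big|\sum\varepsilon_ih_i\Big|\ge3^{-1/2}\Big(\sum|h_i|^2\Big)^{1/2}.$$

Apply it in each variable in turn, with independent sign vectors $\varepsilon^1,\dots,\varepsilon^d\in R^n$. This gives $|T_s|\le3^{d/2}E|T_s(\varepsilon^1,\dots,\varepsilon^d)|$. Summing over $s$, we obtain

$$\gamma n^d\le3^{d/2}E\|T(\varepsilon^1,\dots,\varepsilon^d)\|\le3^{d/2}n^{d/2}\|T\|.\qquad∎$$

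The second lemma uses the fact that averaging over a ball gains one derivative at a cost of $\sqrt n$. For Lipschitz functions this is familiar from randomized smoothing [9].

**LEMMA 4** *Let $B\subset R^n$ be a closed ball with center $y_0$ and radius $\rho\in(0,1]$. Let $\Lambda$ be a $C^k$ map from a neighborhood of $B$ to $Z_{n,d}$ with $Q\Lambda(y)=\gamma y^{\otimes d}$, where $\gamma\ge0$.*

1. *If $d=k$, then $\gamma\,(n/3)^{k/2}\le\|D^k\Lambda(y_0)\|$.*
2. *If $d=k+1$ and $\|D^k\Lambda(y)-D^k\Lambda(y')\|\le L\,\omega(|y-y'|)$ on $B$, then*
$$\gamma\le3^{(k+1)/2}L\rho^{-1}\,n^{-k/2}\omega(n^{-1/2}).$$

**PROOF** The right side of (2) is the $d$-th derivative of $\gamma y^{\otimes d}$. So the first statement is Lemma 3 for $T=D^k\Lambda(y_0)$.

For the second, let $\nu$ be the outer unit normal to $\partial B$ and put

$$T(v_0,\dots,v_k)=\frac1{\operatorname{vol}_nB}\int_{\partial B}\langle\nu,v_0\rangle\,D^k\Lambda(y)(v_1,\dots,v_k)\,dS(y).$$

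The divergence theorem, applied to the polynomial $QD^k\Lambda$, shows that $T$ satisfies (2).

Let all the $v_i$ be unit vectors, and let $B'$ be the projection of $B$ onto $v_0^\perp$. Over each $p\in B'$ lies a chord of $B$, with endpoints $y^\pm(p)$ and length $l(p)$. Then

$$T(v_0,\dots,v_k)=\frac1{\operatorname{vol}_nB}\int_{B'}\big[D^k\Lambda(y^+(p))-D^k\Lambda(y^-(p))\big](v_1,\dots,v_k)\,dp.$$

The mean of $l$ over $B'$ is

$$\bar l=\frac{\operatorname{vol}_nB}{\operatorname{vol}_{n-1}B'}=\rho\int_{-1}^1(1-t^2)^{(n-1)/2}dt\ge\frac\rho{\sqrt n},$$

because the integrand is at least $1/2$ for $|t|<n^{-1/2}$. Jensen's inequality now gives

$$\|T\|\le L\,\omega(\bar l)/\bar l\le L\rho^{-1}\sqrt n\,\omega(n^{-1/2}).$$

Comparison with Lemma 3 finishes the proof. ∎

By Lemma 1, $Q$ is onto for $d=1$, and hence for every $d$. Let $W_{n,d}$ be $(R^n)^{\otimes d}$ with the quotient norm $\|w\|=\min\{\|z\|:Qz=w\}$. Every Euclidean unit vector has a preimage of norm at most $3$, so

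$$\|w\otimes y\|\le3\|w\|\,|y|,\qquad w\in W_{n,d-1},\ y\in R^n.\tag{3}$$

On direct sums of the spaces $Z_{n,d}$, the letter $Q$ denotes the coordinatewise operator.

We can now define a multi-valued mapping. Let $H$ be the Hilbert sum of the spaces $R^n$, $n\ge1$. Let $Z$ and $W$ be the $c_0$-sums of the spaces $Z_{n,d}$ and $W_{n,d}$ over $1\le d\le n$. For a sequence $c$ in $[0,1]$ define $F:H\times Z\to W$ by

$$F(v,z)_{n,d}=Qz_{n,d}-\tfrac16\,(Qz_{n,d-1})\otimes v_n,\qquad\text{where } z_{n,0}=c_n.$$

By (3), $F$ is a continuous polynomial of degree two. Put $a(v)=\{z:F(v,z)=0\}$.

**THEOREM 1** *The partial derivative $F'_z$ is onto at every point, and every set $a(v)$ is a nonempty closed affine subspace. For each $k\ge1$ and each modulus $\omega$ the following are equivalent:*

1. *condition (1) holds;*
2. *$a$ has a $C^{k,\omega}$ selection on $H$;*
3. *$a$ has a $C^{k,\omega}$ selection on some nonempty open set.*

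**PROOF** We have $F'_z(v,z)=(I-N_v)Q$, where $N_v$ is block diagonal in $n$. Its blocks are nilpotent and have norms at most $|v_n|/2\to0$. Hence $I-N_v$ is invertible and $F'_z$ is onto. Induction on $d$ gives

$$a(v)=\{z:\ Qz_{n,d}=6^{-d}c_nv_n^{\otimes d}\ \text{ for all }1\le d\le n\}.$$

The right sides have norms at most $(|v_n|/2)^d$, so they form an element of $W$. Thus $a(v)$ is a translate of $\ker Q$.

Assume (1), and put $\sigma(v)_{n,d}=c_ng_{n,d}(v_n)$. Since $c_n\to0$ and $v_n\to0$, Lemma 1 shows that $\sigma(v)\in Z$ and $\sigma(v)\in a(v)$. On any ball of radius $1/4$ in $H$ we have $|v_n|<1/2$ for all $n$ outside a fixed finite set. The finitely many exceptional components of $\sigma$ are polynomials, and Lemma 2 applies to the others. So $\sigma$ is $C^{k,\omega}$.

Statement 2 clearly implies statement 3. Finally, let $\sigma$ be a $C^{k,\omega}$ selection near $v$. For $n\ge k+1$, let $\Lambda(y)$ be the $(n,k+1)$ component of $\sigma$ at the point obtained from $v$ by replacing $v_n$ with $y$. The second part of Lemma 4 applies on a ball about $v_n$, with $\gamma=6^{-k-1}c_n$ and with $\rho$ and $L$ independent of $n$. This gives (1). ∎

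**REMARK** Under (1), the hypotheses of [1, Theorem 6] hold at every point $(v,z)$ of the graph of $a$. Indeed, the subspace $K=\{(\bar v,\bar z):Q\bar z=Q\sigma'(v)\bar v\}$ is a marquee in the sense recalled below, with

$$\Psi(\bar v,\bar z)=\big(\bar v,\ \bar z+\sigma(v+\bar v)-\sigma(v)-\sigma'(v)\bar v\big).$$

It projects onto $H$ and has the bounded linear selector $\sigma'(v)$. Now take $c_n=n^{-s/2}$ for a non-integer $s>1$. The equation is quadratic and has linear selectors everywhere, but its smoothest implicit functions are exactly of class $C^s$.

## 2. SMOOTHNESS OF MARQUEES

For a convex cone $K$ put $\operatorname{Lin}K=K-K$, and call the dimension of this space the dimension of $K$. Write $\operatorname{con}$ for the set of positive multiples and $B_X$ for the unit ball of $X$. Let $\mathcal C$ be one of the classes $C^k$, $C^{k,\omega}$, $C^\infty$, or real analytic. For $\mathcal C=C^1$ the following is the definition in [1].

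**DEFINITION** *A convex cone $K$ is a marquee of class $\mathcal C$ for $M$ at $x\in M$ if every $\bar x\in K$ admits numbers $\varepsilon,\delta>0$ and a map $\Psi$ of class $\mathcal C$, from a neighborhood of $0\in X$ to $X$, such that $\Psi(0)=0$, $\Psi'(0)=I$ and*

$$x+\Psi(u)\in M\quad\text{for all }u\in\operatorname{con}\big(\bar x+\varepsilon B_X\cap\operatorname{Lin}K\big)\cap\delta B_X.$$

Our negative results concern a weaker object. A *patch* of $M$ is a $C^1$ map $G$, from a neighborhood of $0$ in an infinite-dimensional Banach space $V$ to $X$, such that $G$ takes its values in $M$ and $G'(0)$ is bounded below. Any infinite-dimensional submanifold contained in $M$ gives a patch of the same smoothness. Its tangent spaces need not be complemented.

In finitely many directions no smoothness is lost. This is a routine use of Cauchy's method of majorants.

**LEMMA 5** *Let $f$ be a continuous polynomial of degree at most two between Banach spaces, with $f(x)=0$ and $f'(x)$ onto. Then every finite-dimensional subspace of $\ker f'(x)$ is an analytic marquee for $f^{-1}(0)$ at $x$.*

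**PROOF** Write $f(x+u)=f'(x)u-\Gamma(u,u)$ with $\Gamma$ bilinear. Let the subspace have dimension $p$, and let $\beta$ denote multi-indices with $p$ entries. Take a basis of unit vectors as the family $u_\beta$, $|\beta|=1$. For $|\beta|\ge2$, the open mapping theorem lets us choose $u_\beta$ recursively so that

$$f'(x)u_\beta=\sum\Gamma(u_{\beta'},u_{\beta''}),\qquad\|u_\beta\|\le C\sum\|u_{\beta'}\|\,\|u_{\beta''}\|.$$

The sums run over nonzero $\beta',\beta''$ with $\beta'+\beta''=\beta$.

The numbers $\sum_{|\beta|=j}\|u_\beta\|$ are bounded by the Taylor coefficients of the solution of $s=pt+Cs^2$, $s(0)=0$. Hence $u(t)=\sum t^\beta u_\beta$ converges near $0\in R^p$, and $f(x+u(t))=0$. Extend the coordinate functionals of the basis to a bounded linear map $y\mapsto t(y)$ on the whole space. The map $\Psi(y)=y+\sum_{|\beta|\ge2}t(y)^\beta u_\beta$ has the required properties. ∎

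The graph in Theorem 1 contains the infinite-dimensional affine spaces $\{v\}\times a(v)$. To exclude all such smooth pieces, we let the unknowns of each layer act as parameters for all later layers.

We define finite-dimensional spaces $X_m$ by induction, starting with $X_0=R$. Given $X_0,\dots,X_m$, let $E_m$ be their $\ell_2$-sum, and choose:

- a finite set $\mathcal F_m$ in the unit ball of $X_m^*$ such that $\max_{\varphi\in\mathcal F_m}\varphi(u)\ge\|u\|/2$ for all $u\in X_m$;
- for $1\le n\le m+1$, a finite $\frac18$-net $\mathcal R_{m,n}$ in the unit ball of $L(E_m,R^n)$. For $n\le m$ we require it to contain $\mathcal R_{m-1,n}$, whose members are extended by zero on $X_m$.

An *index of level $m$* is a quadruple $\alpha=(m,n,R,\varphi)$ with $1\le n\le m+1$, $R\in\mathcal R_{m,n}$ and $\varphi\in\mathcal F_m$. Let $X_{m+1}$ and $Y_{m+1}$ be the $\ell_\infty$-sums of the spaces $Z_{n,d}$ and $W_{n,d}$ respectively, over all pairs $(\alpha,d)$ with $\alpha$ of level $m$ and $1\le d\le m+1$. The spaces

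$$X=\Big(\bigoplus_{m\ge0}X_m\Big)_{\ell_2},\qquad Y=\Big(\bigoplus_{m\ge1}Y_m\Big)_{\ell_2}$$

are separable and reflexive. Each $R\in\mathcal R_{m,n}$ acts on $X$ through the projection onto $E_m$. For $x\in X$ we write $x_m$ for its layers and $x_{\alpha,d}$ for the coordinates of $x_{m+1}$.

Given a sequence $c$ in $[0,1]$, define $f_c:X\to Y$ by

$$f_c(x)_{\alpha,d}=Qx_{\alpha,d}-\tfrac16\,(Qx_{\alpha,d-1})\otimes Rx,\qquad\text{where } x_{\alpha,0}=c_n\varphi(x_m).\tag{4}$$

Put $M_c=f_c^{-1}(0)$ and $U=\{x:\|x\|<1/2\}$. Then $0\in M_c$. By induction on $d$, a point $x$ belongs to $M_c$ if and only if

$$Qx_{\alpha,d}=6^{-d}c_n\,\varphi(x_m)\,(Rx)^{\otimes d}\quad\text{for all }(\alpha,d).\tag{5}$$

**LEMMA 6** *The map $f_c$ is a continuous polynomial of degree two, and $f_c'(0)=Q$. For every $x\in U$ the operator $f_c'(x)$ is onto and has infinite-dimensional kernel.*

**PROOF** We have $f_c(x)=Qx-\Gamma(x,x)$, where $\Gamma(x,u)_{\alpha,d}=\frac16(Qx_{\alpha,d-1})\otimes Ru$. By (3),

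$$\|\Gamma(x,u)_{m+1}\|\le\tfrac12\max(\|x_m\|,\|x_{m+1}\|)\,\|u\|.$$

Thus $\|\Gamma\|\le2^{-1/2}$, and $\|f_c'(x)-Q\|\le\sqrt2\,\|x\|<1$ on $U$. Every $y\in Y$ has a preimage under $Q$ of the same norm, so successive approximation shows that $f_c'(x)$ is onto.

The kernel of $Q$ is infinite-dimensional, since $\dim Z_{n,1}>n$. The index of a semi-Fredholm operator, finite or infinite, is locally constant [10, Chapter IV, §5]. Applying this to the surjections $f_c'(tx)$, $0\le t\le1$, proves the last assertion. ∎

The main property of the construction is that a single patch solves all the lifting problems of Section 1 with uniform bounds.

**LEMMA 7** *Suppose that $M_c$ has a patch of class $C^k$, $C^{k,\omega}$ or analytic. Then there are $\rho\in(0,1]$ and $C>0$ with the following property. For all $n,d\ge1$ there are a closed ball $B\subset R^n$ of radius $\rho$, with some center $y_0$, and a map $\Lambda$ of the same class from a neighborhood of $B$ to $Z_{n,d}$, such that*

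$$Q\Lambda(y)=6^{-d}c_n\,y^{\otimes d}$$

*and, in the three cases respectively,*

1. $\|D^k\Lambda(y_0)\|\le C$;
2. $\|D^k\Lambda(y)-D^k\Lambda(y')\|\le C\,\omega(|y-y'|)$ *on $B$;*
3. $\|D^j\Lambda(y_0)\|\le C^jj!$ *for all $j\ge1$.*

**PROOF** Let $G$ be the patch and $T=G'(0)$. After rescaling, $\|Tv\|\ge\|v\|$ for all $v\in V$. Choose $r>0$ so that $G$ is defined near the closed ball $2rB_V$ and

$$\|G'(v)-T\|\le1/16\quad\text{on }2rB_V.$$

We take $r$ so small that the local bounds of the given class hold on this ball. In the analytic case these are $\|D^jG(v)\|\le C_1^jj!$ for $j\ge1$. The number $r$ is now fixed. Let $n$ and $d$ be given.

*Step 1: coordinates.* Since $V$ is infinite-dimensional, $T(V)$ contains unit vectors that vanish on any prescribed finite set of layers. Truncating and normalizing such vectors one after another, we find unit vectors $b_1,\dots,b_n\in X$ supported on disjoint finite sets of layers, and vectors $v_1,\dots,v_n\in V$ with $\|Tv_i-b_i\|\le1/(8n)$.

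Define operators on $R^n$ by $Je_i=v_i$ and $J_0e_i=b_i$. Then $J_0$ is an isometry and $\|TJ-J_0\|\le1/8$, so $\|J\|\le2$. Choose norm-one functionals $b_i^*$, supported on the same layers as $b_i$, with $b_i^*(b_i)=1$. The operator $R_0=(b_1^*,\dots,b_n^*)$ satisfies $\|R_0\|\le1$ and $R_0J_0=I$.

Take $m_0\ge\max(n,d)$ beyond all these supports, and $R\in\mathcal R_{m_0,n}$ with $\|R-R_0\|\le1/8$. Then

$$\|RG'(v)J-I\|\le\tfrac18+\tfrac18+\tfrac18<\tfrac12\quad\text{on }2rB_V.\tag{6}$$

*Step 2: a point with a large tail.* Let $\Pi$ be the projection onto the layers $m\ge m_0$. Choose $w\in V$ with $\|w\|=r$ and $\Pi Tw=Tw$. Then

$$\|\Pi(G(w)-G(0))\|\ge\|Tw\|-r/16\ge15r/16.$$

So for one of the two points $v_*\in\{0,w\}$, the vector $p=G(v_*)$ satisfies $\|\Pi p\|>r/4$.

Hence there is a finitely supported sequence $a_m\ge0$, $m\ge m_0$, with $\sum a_m^2=1$ and $\sum a_m\|p_m\|\ge r/4$. Choose $\varphi_m\in\mathcal F_m$ with $\varphi_m(p_m)\ge\|p_m\|/2$. Because the nets are nested, $\alpha_m=(m,n,R,\varphi_m)$ is an index for every $m\ge m_0$. Put

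$$\lambda(x)=\sum_ma_m\varphi_m(x_m),\qquad Sx=\sum_ma_m\,x_{\alpha_m,d}\in Z_{n,d}.$$

By the Cauchy–Schwarz inequality, $\|\lambda\|\le1$ and $\|S\|\le1$. Also $\lambda(p)\ge r/8$. Summing the identities (5) gives

$$QSx=6^{-d}c_n\,\lambda(x)\,(Rx)^{\otimes d},\qquad x\in M_c.\tag{7}$$

*Step 3: the lifting.* Let

$$\rho_0=\min\Big(1,\frac r{32(\|T\|+1)}\Big),\qquad\rho=\rho_0/4.$$

For $|u|\le\rho_0$ we have $v_*+Ju\in2rB_V$ and $\lambda(G(v_*+Ju))\ge r/16$. Consider $h(u)=RG(v_*+Ju)$ on this ball. By (6) and the contraction principle, $h$ has an inverse on the open ball of radius $\rho_0/2$ about $y_0=h(0)$, and $\|(h^{-1})'\|\le2$. Define there

$$x(y)=G\big(v_*+Jh^{-1}(y)\big),\qquad\Lambda(y)=\frac{Sx(y)}{\lambda(x(y))}.$$

Since $x(y)\in M_c$ and $Rx(y)=y$, formula (7) gives the required identity for $Q\Lambda$.

The map $\Lambda$ is obtained from the fixed map $G$ by composition with linear maps of norm at most $2$, by one inversion with $\|(h')^{-1}\|\le2$, and by division by a function that is at least $r/16$. None of these bounds depends on $n$ or $d$. This proves the first two estimates.

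In the analytic case, Faà di Bruno's formula shows that the numbers $\|D^jh^{-1}(y_0)\|/j!$ are bounded by the Taylor coefficients of the analytic solution of

$$s=2t+2\sum_{j\ge2}(2C_1s)^j,\qquad s(0)=0.$$

Composition with $G$ and division by $\lambda(x(y))$ then give a convergent majorant for $\Lambda$ at $y_0$ that does not depend on $n$ or $d$. This is the third estimate. ∎

**THEOREM 2** *Let $c$ be a sequence in $[0,1]$, let $k\ge1$, and let $\omega$ be a modulus. The following are equivalent:*

1. *$c_n=O\big(n^{-k/2}\omega(n^{-1/2})\big)$;*
2. *for every $x\in M_c\cap U$ there is a local $C^{k,\omega}$ diffeomorphism $\Psi$ of $X$, with $\Psi(0)=0$ and $\Psi'(0)=I$, such that for small $u$*
$$x+\Psi(u)\in M_c\iff f_c'(x)u=0;$$
3. *$M_c$ has an infinite-dimensional marquee of class $C^{k,\omega}$ at some point;*
4. *$M_c$ has a patch of class $C^{k,\omega}$.*

**PROOF** *1 implies 2.* For $x\in U$ define an operator $A(x)$ on $X$ by

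$$(A(x)u)_0=0,\qquad(A(x)u)_{\alpha,d}=\varphi(u_m)\,c_n\,g_{n,d}(Rx).$$

This operator depends linearly on the family of vectors $c_ng_{n,d}(Rx)$, and its norm is at most the supremum of their norms. By Lemmas 1 and 2, $\|A(x)\|\le1/2$ and $A:U\to L(X)$ is of class $C^{k,\omega}$. Hence so is

$$\Phi(x)=x-A(x)x.$$

The coordinates of $Q\Phi(x)$ are the differences between the two sides of (5). Comparing with (4), we get

$$f_c(x)=(I-N(x))\,Q\Phi(x),\tag{8}$$

where $(N(x)y)_{\alpha,1}=0$ and $(N(x)y)_{\alpha,d}=\frac16y_{\alpha,d-1}\otimes Rx$ for $d\ge2$. By (3), $\|N(x)\|\le\|x\|/2$, so $I-N(x)$ is invertible.

We claim that the operator

$$\Phi'(x)u=(I-A(x))u-(A'(x)u)x$$

is invertible. The operator $I-A(x)$ is invertible. Layer $m+1$ of $(A'(x)u)x$ has norm at most $C\|x_m\|\,\|u\|$, by Lemma 2. So $u\mapsto(A'(x)u)x$ is a norm limit of operators of finite rank, and $\Phi'(x)$ is Fredholm of index zero. Further, layer $0$ of $u-\Phi'(x)u$ vanishes, and layer $m+1$ depends only on $u_0,\dots,u_m$. By induction on the layers, $\Phi'(x)u=0$ forces $u=0$. This proves the claim.

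Now let $x\in M_c\cap U$. Differentiating (8) and using $Q\Phi(x)=0$ gives $\ker f_c'(x)=\ker Q\Phi'(x)$. With the local inverse of $\Phi$ at $x$, put

$$\Psi(u)=\Phi^{-1}\big(\Phi(x)+\Phi'(x)u\big)-x.$$

Then $\Psi(0)=0$, $\Psi'(0)=I$ and $Q\Phi(x+\Psi(u))=Q\Phi'(x)u$. By (8), this gives statement 2.

*2 implies 3.* The subspace $\ker Q$ is a marquee of class $C^{k,\omega}$ at $0$, and it is infinite-dimensional by Lemma 6.

*3 implies 4.* Let $K$ be the marquee, at the point $x$. Fix $\bar x\in K$ and the corresponding $\Psi$. For small $t>0$, the map $x+\Psi$ sends a neighborhood of $t\bar x$ in $\operatorname{Lin}K$ into $M_c$, and $\|\Psi'(t\bar x)-I\|<1/2$. Since $M_c$ is closed, the same holds with $\operatorname{Lin}K$ replaced by its closure $V$. Thus $G(v)=x+\Psi(t\bar x+v)$, $v\in V$, is a patch. This argument works for every class $\mathcal C$.

*4 implies 1.* Apply Lemma 7 with $d=k+1$, and then the second part of Lemma 4 with $\gamma=6^{-k-1}c_n$. ∎

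The same lemmas apply to the remaining classes.

**THEOREM 3** *Let $c$ be a sequence in $[0,1]$.*

1. *If $M_c$ has a $C^k$ patch, $k\ge1$, then $c_n=O(n^{-k/2})$.*
2. *$M_c$ has a $C^\infty$ patch if and only if $c_n=O(n^{-j})$ for every $j$. In that case statement 2 of Theorem 2 holds with $\Psi$ of class $C^\infty$.*
3. *If $M_c$ has an analytic patch, then $c_n=O(e^{-\varepsilon\sqrt n})$ for some $\varepsilon>0$.*

*The same statements hold with "infinite-dimensional marquee" in place of "patch".*

**PROOF** The first statement follows from Lemma 7 with $d=k$ and the first part of Lemma 4. It gives the necessity in the second statement. Conversely, if $c$ decreases faster than every power, then (1) holds for every $k$ with $\omega(t)=t$. The map $\Phi$ does not depend on $k$, so it is $C^\infty$ on $U$, and therefore $\Psi$ is $C^\infty$.

For an analytic patch, Lemma 7 and the first part of Lemma 4 give $6^{-d}c_n(n/3)^{d/2}\le C^dd!$ for all $n$ and $d$. Hence $c_n\le(C_2d/\sqrt n)^d$ with $C_2=6\sqrt3\,C$. For large $n$ take $d=\lfloor\sqrt n/(eC_2)\rfloor$. Then $c_n\le e^{-d}$, which is the third statement.

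The last assertion holds because an infinite-dimensional marquee yields a patch of the same class. ∎

In each of the following examples, Lemmas 5 and 6 provide analytic marquees of every finite dimension at every point of $M_c\cap U$.

**EXAMPLE 1** Take $c_n=1$. By Theorem 3, every marquee of $M_c$, in the original sense of [1], is finite-dimensional. Yet the tangent space is infinite-dimensional at every point of $M_c\cap U$. So [1, Theorem 4] fails for one regular quadratic equation with values in a Banach space, even if its conclusion is weakened to the existence of some infinite-dimensional marquee.

**EXAMPLE 2** For a non-integer $s>1$ take $c_n=n^{-s/2}$. For an integer $s\ge1$ take $c_n=n^{-s/2}\omega(n^{-1/2})$, where $\omega(t)=1/(2-\log t)$ on $(0,1]$ and $\omega(t)=1/2$ for $t\ge1$. By Theorem 2, $M_c\cap U$ is a $C^s$ submanifold, and its tangent spaces are marquees of class $C^s$.

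A patch of class $C^t$ with $t>s$ would also be of class $C^{t'}$ for some non-integer $t'\in(s,t)$. This would force $c_n=O(n^{-t'/2})$, which is false. So the smoothness cannot be raised to any order $t>s$ by changing the point, changing the chart, or passing to an infinite-dimensional submanifold. In particular, the parametrization hypothesis of [4, Theorem 3.6] for a given $k$ does not yield parametrizations of class $C^{k+1}$, even for a quadratic map.

**EXAMPLE 3** Take $c_n=\exp(-n^{1/4})$. By Theorem 3, $M_c\cap U$ is a $C^\infty$ submanifold that contains no infinite-dimensional analytic submanifold.

We finish with the intersection theorem. In $X\times Y$ put

$$M_1=\{(x,f_c(x)):x\in X\},\qquad K_1=\{(x,Qx):x\in X\},\qquad M_2=K_2=X\times\{0\}.$$

**THEOREM 4** *The subspaces $K_1$ and $K_2$ are closed and complemented, they are analytic marquees for $M_1$ and $M_2$ at the origin, and $K_1+K_2=X\times Y$. Let $k\ge1$ and let $\omega$ be a modulus.*

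1. *If (1) holds, then $K_1\cap K_2$ is a marquee of class $C^{k,\omega}$ for $M_1\cap M_2$ at the origin.*
2. *If (1) fails, then $M_1\cap M_2$ has no infinite-dimensional marquee of this class at any point.*
3. *If $\sqrt n\,c_n$ is unbounded, then $M_1\cap M_2$ has no infinite-dimensional marquee at all.*

**PROOF** Both subspaces have the complement $\{0\}\times Y$, and their sum is the whole space because $Q$ is onto. The polynomial maps $\Psi_1(x,y)=(x,\,y+f_c(x)-Qx)$ and $\Psi_2=I$ make them marquees. Finally,

$$M_1\cap M_2=M_c\times\{0\},\qquad K_1\cap K_2=\ker Q\times\{0\}.$$

Under (1) we use the map $(x,y)\mapsto(\Psi(x),y)$, with $\Psi$ from Theorem 2. In the other direction, an infinite-dimensional marquee for the closed set $M_c\times\{0\}$ gives a patch of $M_c$ of the same class, as in the proof of Theorem 2. Theorems 2 and 3 then apply. ∎

**REMARK** Theorem 4 shows that the splitting assumption in [1, Theorem 5] has two separate functions. Without it the intersection may have no infinite-dimensional marquee. And when the expected marquee does exist, its smoothness can be any prescribed $s\ge1$, although the data are polynomial.

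Some questions remain open. We have not decided whether $M_c$ has a $C^k$ patch when $c_n$ is exactly of order $n^{-k/2}$, and our condition for analyticity is only shown to be necessary. The space $X$ contains the spaces $\ell_1^N$ uniformly, so the construction does not settle whether the same behavior occurs in uniformly convex spaces.
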